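# Minimax Communication Rates for Expectations of Strongly Log-Concave Federated Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated MCMC methods use local updates and likelihood surrogates to estimate posterior expectations with little communication. We determine how much these devices can save for two classes of strongly log-concave posteriors. A server and $S$ clients exchange $B$ bits in total, with shared randomness and unrestricted local computation. If the surrogate posterior is strongly log-concave and the clients' uniform gradient errors sum to $\sqrt H$, the minimax mean squared error for Lipschitz test functions is $H\min\{H,S\}/B$. If the surrogate posterior is Gaussian and approximately centered, with relative Hessian error $\delta\le 1/2$, the minimax error for one coordinate of the $d$-dimensional posterior mean is $\delta^4Sd/B$. Both rates hold up to polylogarithmic factors once $B$ exceeds a start-up cost. The lower bounds cover all interactive protocols. They need the dimension to be at least of order $1+H$ times a logarithm in the first case, and at least logarithmic in the second. Thus, at constant $\delta$, each effective sample of even one scalar costs a full parameter vector per client in the worst case, while accurate surrogates reduce the cost by the fourth power of their error. We attain both rates with a sampler in which many chains share each accept-reject decision.

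## 1 Introduction

Bayesian inference mostly comes down to computing posterior expectations, and Markov chain Monte Carlo (MCMC) is the usual tool for the task. When the data belong to clients that cannot pool them, the main expense is communication. Distributed samplers reduce it by making many local updates between messages [Ahn et al., 2014], but on non-IID data these updates draw the chain towards the local posterior.

el Mekkaoui et al. [2021] address this with federated stochastic gradient Langevin dynamics (FSGLD). Each client publishes a surrogate of its likelihood, and all clients use the surrogates to correct their local updates. Their mean squared error (MSE) bound has a variance term that is quadratic in the surrogates' gradient error and inversely proportional to the number of updates. Its proof draws a new client at every update. Their experiments suggest that communication can be much rarer, and they propose adaptive and nonparametric surrogates as further improvements.

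This raises a basic question. *Given surrogates of a certain quality, how accurately can a posterior expectation be computed from $B$ communicated bits?* Later analyses of federated samplers bound the cost of one approximate draw, which does not answer it. Clients can integrate locally, refine their surrogates and reuse what they learn. In a related two-party problem, such devices reduce the cost of accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ [Gopalan et al., 2025].

We answer the question, up to polylogarithmic factors, for two measures of surrogate quality. In both cases the posterior is strongly log-concave, randomness is shared and local computation is free. The table omits logarithms.

| Surrogate error | Test function | Minimax MSE | Range |
|---|---|---|---|
| Gradient errors sum to $\sqrt H$; strongly log-concave surrogate posterior | Lipschitz | $H\min\{H,S\}/B$ | $B\gtrsim S(1+H)$, $d\gtrsim 1+H$ |
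| Total Hessian error $\delta\le 1/2$; approximately centered Gaussian surrogate posterior | Linear | $\delta^4Sd/B$ | $B\gtrsim S(1+\delta^2d)$, $d$ at least logarithmic |

Within these ranges, the rates have three consequences.

1. No amount of local work or surrogate refinement improves the exponent in $1/B$.
2. For constant $\delta$, a single coordinate of the posterior mean costs about $Sd/\varepsilon^2$ bits.
3. Accurate surrogates are worth more than the FSGLD bound indicates: the optimal MSE is quartic in their error.

Section 2 sets up the problem, Section 3 presents our protocol, and Section 4 states the bounds. Sections 5 and 6 discuss related work and open questions. All proofs are in the appendices.

## 2 Background and notation

There are $S\ge2$ clients, and client $s$ holds the shard $\mathbf x_s$. The posterior on $\mathbb R^d$ is $\pi(\theta)\propto p(\theta)\prod_s p(\mathbf x_s|\theta)$. We want to estimate $\pi(\phi)=\int\phi\,d\pi$ for a test function $\phi$.

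Norms are Euclidean for vectors and operator norms for matrices. The letters $c$ and $C$ denote positive universal constants whose values may change.

### 2.1 Surrogates and FSGLD

Let $q_s$ be a public surrogate for $p(\mathbf x_s|\cdot)$. Define the *surrogate posterior* and the *residuals* by
$$
\nu(\theta)\propto p(\theta)\prod_s q_s(\theta),\qquad r_s=\log q_s-\log p(\mathbf x_s|\cdot),\qquad r=\sum_s r_s .
$$
Then $\pi\propto\nu e^{-r}$.

FSGLD selects client $s$ with probability $f_s$. With exact local gradients, its drift is $\nabla\log\nu-f_s^{-1}\nabla r_s$. If $\|\nabla r_s\|\le G_s$ everywhere, the second moment of the random term is at most $\sum_sG_s^2/f_s$. The choice $f_s\propto G_s$ minimizes this bound and gives
$$
H=\Big(\sum_sG_s\Big)^2 .
$$
The uniform gradient error is also the criterion that el Mekkaoui et al. [2021, Remark 3] recommend for choosing $q_s$.

### 2.2 Communication model

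All parties know $\nu$, $\phi$ and the error bounds, and they share a source of randomness that is independent of the data. Only client $s$ knows $r_s$.

The server repeatedly chooses a client, sends it a message and receives a reply. Messages are nonempty self-delimiting bit strings. A reply may depend on the client's residual, the shared randomness and all earlier exchanges with that client. Finally the server outputs an estimate $\hat\phi$.

A *$B$-bit protocol* sends at most $B$ bits, counting both directions and all links. Exchanges that can be carried out in parallel form one *round*. Local computation is unrestricted, so a protocol may use any number of local updates. It may also transmit new surrogates, at the cost of their bits.

## 3 Federated inference using shared decisions

When the surrogates are accurate, a proposal from $\nu$ is almost always acceptable. Spending a message on each such proposal is wasteful. We therefore group $n$ chains into a *batch* $\Theta=(\theta_1,\dots,\theta_n)$ and accept or reject their moves together. Write
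$$
R_s(\Theta)=\sum_{j=1}^n r_s(\theta_j),\qquad R=\sum_sR_s,\qquad P_Y(d\Theta)\propto e^{-\|\Theta-Y\|^2/(2\eta)}\,\nu^{\otimes n}(d\Theta).
$$

Algorithm 1 approximates the proximal sampler [Lee et al., 2021] for $\pi^{\otimes n}$. All its draws come from the shared randomness. Anyone who knows the indices of the accepted proposals can therefore reconstruct $\Theta$, and no parameter vector is ever sent.

> **Algorithm 1: one batch.** *Given:* batch size $n$, step size $\eta$, number of steps $T$, integer $\Lambda$.
>
> Draw $\Theta\sim\nu^{\otimes n}$. Repeat $T$ times:
> 1. Set $Y=\Theta+\sqrt\eta\,\xi$, with $\xi$ standard normal.
> 2. Draw an anchor $\Theta^\circ$ and $8\Lambda$ proposals independently from $P_Y$.
> 3. Test the proposals in order. Replace $\Theta$ by the first accepted one, if there is one.
>
> Before querying a client, the server sends it the accepted indices it has not yet received.

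For a proposal $\Theta'$, let $D=R(\Theta')-R(\Theta^\circ)$. The test should accept with probability close to $e^{-1-D}$. Below, $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Polled test.** Let $D_s=f_s^{-1}(R_s(\Theta')-R_s(\Theta^\circ))$. Draw a Poisson number of clients with mean 2, capped at $\Lambda$, independently from $(f_s)$. Each draw of client $s$ yields one bit, which is a veto with probability $(1+\operatorname{clip}D_s)/2$. Accept if there is no veto. Without the cap, the acceptance probability is $e^{-1-\bar D}$, where $\bar D=\sum_sf_s\operatorname{clip}D_s$.

**Summed test.** Every client rounds $R_s(\Theta')-R_s(\Theta^\circ)$ to a dyadic grid of spacing at most $e^{-\Lambda}/S$ and sends it modulo 4. The server takes the representative of the sum in $[-2,2)$ and clips it to obtain $\bar D$. It accepts with probability $e^{-1-\bar D}$. The modular reduction makes the cost independent of the sizes of the individual residuals.

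### 3.1 Choice of estimator

Suppose $\nabla^2(-\log\nu)\succeq I_d$ and $\phi$ is 1-Lipschitz. Then there is a public vector field $F$, with $\|F\|\le1$, such that for the residuals considered below
$$
\pi(\phi)=\nu(\phi)-\pi(F\cdot\nabla r) \tag{1}
$$
(Appendix A). If $\nu$ is standard normal and $\phi(\theta)=e\cdot\theta$, then $F=e$.

When the residual is small, we average $F\cdot\nabla r$ over the draws instead of $\phi$. This average is a sum over clients, and each client can compute its own part.

**Remark 1 (Origin of the fourth power).** Batching multiplies the cost per draw by the square of the surrogate error. Identity (1) multiplies the variance per draw by the same square.

## 4 Analysis

For each assumption below, the *minimax risk* $\mathcal R(B)$ is the least worst-case value of $\mathbb E(\hat\phi-\pi(\phi))^2$ achievable by $B$-bit protocols. The worst case is over all problems satisfying the assumption with the given $S$, $d$ and $H$ or $\delta$. The protocol may depend on all public information.

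### 4.1 Surrogates with bounded gradient error

**Assumption 1.** We have $\nu\propto e^{-V}$, the functions $V$ and $r_s$ are $C^2$, and
$$
\nabla^2V\succeq I_d,\qquad \nabla^2(V+r)\succeq\tfrac12I_d,\qquad \|\nabla r_s\|\le G_s
$$
everywhere. The numbers $G_s>0$ are public and sum to $\sqrt H$. The function $\phi$ is 1-Lipschitz.

The surrogates need not be Gaussian, and no upper bound on any Hessian is required.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $L=2+\log(B+1/H)$ and suppose $B\ge S(1+H)L^C$. Under Assumption 1, in every dimension,*
$$
\mathcal R(B)\le L^{C}\,\frac{H\min\{H,S\}}{B},
$$
*and this bound is attained in at most $(1+H)L^C$ rounds. If also $d\ge C(1+H)L$, then*
$$
\mathcal R(B)\ge L^{-C}\,\frac{H\min\{H,S\}}{B}.
$$
*The lower bound already holds when $\nu$ is standard normal, the $G_s$ are equal and $\phi$ is the first coordinate.*

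**Remark 2 (Transition at $H=S$).** Up to logarithms, a batch makes $1+H$ decisions and polls $1+H$ clients. Each polled client must learn the earlier decisions. The cost therefore grows quadratically in $H$ until all clients are involved, and linearly afterwards. Theorem 1 shows that every protocol is subject to this transition.

Bounded gradient errors alone do not give a polynomial dependence on $H$.

**Proposition 1.** *Remove the condition $\nabla^2(V+r)\succeq\frac12I_d$ from Assumption 1. If $S=2$, $H\ge C$, $d\ge CH$ and $B\le e^{cH}$, then $\mathcal R(B)\ge cH$.*

### 4.2 Gaussian surrogates with bounded curvature error

The gradient error of a Gaussian surrogate is often unbounded, so we also consider curvature error. We work in coordinates in which $\nu$ is standard normal.

**Assumption 2.** We have $\nu=\mathcal N(0,I_d)$, the $r_s$ are $C^2$, and for some $\delta\in(0,1/2]$,
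$$
\sup_\theta\|\nabla^2r(\theta)\|\le\delta,\qquad\|\nabla r(0)\|\le\delta\sqrt d .
$$
The test function is $\phi(\theta)=e\cdot\theta$ for a unit vector $e$.

Only the sum $r$ is constrained, so the shards may be arbitrarily heterogeneous. The second inequality holds, for example, when $\nu$ is centered at the posterior mode.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $L=2+\log(B+d+1/\delta)$ and suppose $B\ge S(1+\delta^2d)L^C$. Under Assumption 2,*
$$
\mathcal R(B)\le L^C\,\frac{\delta^4Sd}{B},
$$
*and this bound is attained in at most $(1+\delta^2d)L^C$ rounds. If also $d\ge CL$, then*
$$
\mathcal R(B)\ge L^{-C}\,\frac{\delta^4Sd}{B}.
$$
*If $B\ge SdL^C$, an MSE of at most $L^CSd/B$ is attainable for any 1-Lipschitz $\phi$.*

**Remark 3 (The value of delayed communication).** Call an exchange of $O(d)$ numbers of $O(L)$ bits with every client a *sweep*. In the range of Theorem 2, the best worst-case MSE after $k$ sweeps is at least $\delta^4/k$, up to logarithms. The same number of bits suffices to attain it. The bits of one sweep are thus worth about $\delta^{-4}$ independent posterior draws. The lower bound applies in particular to finite-precision implementations of FSGLD and of federated averaging samplers, whatever their number of local updates.

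In the hard instances for Theorem 2, the individual likelihoods need not be log-concave. Much of the literature assumes that every client's potential is smooth and strongly convex. The dependence on $\delta$, $d$ and $B$ persists in that class.

**Corollary 1.** *Suppose $B$ and $d$ satisfy the conditions for the lower bound in Theorem 2. Add to Assumption 2 the requirement that the prior is flat and*
$$
\frac{1-\delta}{S}I_d\preceq-\nabla^2\log p(\mathbf x_s|\theta)\preceq\frac{1+\delta}{S}I_d\quad\text{for all }s,\theta .
$$
*Then $\mathcal R(B)\ge L^{-C}\delta^4d/B$. For bounded $S$, this is tight up to powers of $L$.*

### 4.3 Main steps of the proofs

Put $Q=H$ under Assumption 1 and $Q=\delta^2d$ under Assumption 2. For a large constant $C_0$ and a small constant $c_0$, set
$$
\Lambda=\lceil C_0L\rceil,\qquad n=\lceil1/Q\rceil,\qquad \eta=\frac{c_0}{\Lambda^3(1+nQ)},\qquad T=\lceil4\Lambda/\eta\rceil . \tag{2}
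$$
Under Assumption 1 we use the polled test with $f_s=G_s/\sqrt H$. Under Assumption 2 we use the summed test.

**Lemma 1.** *Suppose $B\ge S(1+Q)$. Under either assumption, the law of the output of Algorithm 1 with parameters (2) is within $e^{-\Lambda/4}$ of $\pi^{\otimes n}$ in total variation.*

The lower bounds hide a weak correlation between the clients' likelihoods. Let $b$ be a finite table of independent uniform signs. Under $\mathbb P_t$, given $b$, let $a^1,\dots,a^M$ be tables of the same shape whose entries are independent signs, each with mean $t$ times the corresponding entry of $b$.

**Lemma 2.** *Partition the clients into groups $0,\dots,M$. Suppose the residuals of group 0 are determined by $b$, and those of group $i\ge1$ by $a^i$. For any $B$-bit protocol with $B\ge S$, the laws of its output satisfy*
$$
\mathrm{KL}\big(\mathbb P_t^{\hat\phi}\,\big\|\,\mathbb P_0^{\hat\phi}\big)\le Ct^2B\log(2S).
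$$

A correlation slightly below $B^{-1/2}$ is therefore undetectable. Appendix E turns the tables into a strongly log-concave posterior with $K$ blocks of nuisance parameters and perturbations of amplitude $\alpha$. Group 0 tilts the blocks, and the other groups couple them to the first coordinate. The correlation then shifts the mean of that coordinate by at least a constant times $\alpha^2t\sqrt{KM}$. This gives an MSE of order $\alpha^4KM/B$, up to logarithms. The two theorems correspond to different choices of $\alpha$, $K$ and $M$.

## 5 Related work

**Federated MCMC.** Following Ahn et al. [2014] and el Mekkaoui et al. [2021], guarantees were obtained for compressed Langevin dynamics [Vono et al., 2022] and federated averaging Langevin dynamics [Deng et al., 2024; Plassier et al., 2023]. Bierkens and Duncan [2022] give an asymptotically exact piecewise deterministic method. Liang et al. [2026] reach Wasserstein error $\varepsilon$ in $\tilde O((d/\varepsilon^2)^{1/3})$ rounds, and in logarithmically many under low heterogeneity. In the centralized well-conditioned setting, $d^{o(1)}$ gradient queries suffice for one draw at constant accuracy [OpenAI, 2026]. These results concern the production of draws. We know of no earlier lower bound of order $Sd/\varepsilon^2$ for a scalar posterior expectation, and of no earlier minimax rate in terms of surrogate error.

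**Sampling and variance reduction.** Our protocol combines known tools.

- The proximal sampler is due to Lee et al. [2021], and we use the convergence theorem of Chen et al. [2022].
- Gopi et al. [2022] implement it for Lipschitz finite sums by comparing two draws through subsampled function values. Our polled test follows that idea, with a Poisson coin as in Beskos et al. [2006] and Cornish et al. [2019].
- Sending the index of an accepted public proposal is a device of Harsha et al. [2010].
- Identity (1) is a form of the zero-variance principle [Assaraf and Caffarel, 1999].

At constant $\delta$, a cost of about $d$ scalar updates per draw is also known for Gibbs sampling [Ascolani et al., 2024]. What is new in our upper bounds is the combination of batching with (1), and the resulting dependence on $\delta$, $H$ and $S$.

**Lower bounds.** The two-party inequality behind Lemma 2 is due to Liu et al. [2017]. Hadar et al. [2019] applied it to correlation estimation and to the Gap-Hamming problem [Chakrabarti and Regev, 2012], and Lemma 2 sums their argument over the server's links. Bounds of order $S/\varepsilon^2$ for distributed counting appear in Woodruff and Zhang [2012]. Braverman et al. [2016] study the estimation of a population parameter from distributed samples. Ge et al. [2020] use independently perturbed cells to prove query lower bounds for log-concave normalizing constants, and our construction borrows this idea. Gopalan et al. [2025] estimate expectations when two parties hold the laws of separate independent variables. Our clients hold factors of a density in the same variable, and our results exclude an analogous $1/\varepsilon$ rate in the ranges above.

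## 6 Conclusion

We have determined, up to logarithms, the communication needed for posterior expectations in two strongly log-concave settings. Within the stated ranges, local computation cannot improve the Monte Carlo rate in bits. Accurate surrogates improve its constant by the fourth power of their error.

The results are worst-case statements about nonparametric classes. The hard likelihoods take more than $B$ bits to describe, as they must, and specific models may be easier. We have not optimized the logarithmic factors or the local computation.

Two questions remain open. One is whether the factor $S$ is needed when every client satisfies the conditions of Corollary 1. The other is whether the factor $\delta^4$ can be attained for all Lipschitz test functions.

---

## A Background results

**(F1) Strong log-concavity** [Bakry et al., 2014]. Let $\mu\propto e^{-W}$ with $\nabla^2W\succeq\lambda I$. Then
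$$
\operatorname{Var}_\mu g\le\frac{\mu(\|\nabla g\|^2)}{\lambda},\qquad
\mathrm{KL}(\rho\|\mu)\le\frac{\rho(\|\nabla\log\frac{d\rho}{d\mu}\|^2)}{2\lambda},\qquad
\log\mu(e^{g-\mu(g)})\le\frac{\operatorname{Lip}(g)^2}{2\lambda}.
$$
For 1-Lipschitz $\phi$, the Langevin semigroup of $\mu$ satisfies $\|\nabla\mathsf P_u\phi\|\le e^{-\lambda u}$. With $F=\int_0^\infty\nabla\mathsf P_u\phi\,du$, we have $\operatorname{Cov}_\mu(\phi,g)=\mu(F\cdot\nabla g)$ whenever $g,\nabla g\in L^2(\mu)$.

Taking $\mu=\nu$ and $g=e^{-r}$ proves (1) under Assumption 1. Under Assumption 2, (1) is the integration by parts $\pi(e\cdot\theta+e\cdot\nabla r)=0$.

**(F2) Proximal sampler** [Chen et al., 2022]. Let $\mu$ be as in (F1). Consider the chain that sets $Y=\Theta+\sqrt\eta\,\xi$ and then draws $\Theta$ from the law proportional to $e^{-\|\Theta-Y\|^2/(2\eta)}\mu(d\Theta)$. It preserves $\mu$, and its marginals satisfy
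$$
\mathrm{KL}(\rho_T\|\mu)\le(1+\lambda\eta)^{-2T}\,\mathrm{KL}(\rho_0\|\mu).
$$

**(F3) Maurey–Pisier inequality** [Pisier, 1986]. For independent standard normal vectors $\xi,\xi'$ and $g\in C^1$, we have $\mathbb Ee^{g(\xi)-g(\xi')}\le\mathbb Ee^{2\|\nabla g(\xi)\|^2}$.

**(F4) Random matrices** [Vershynin, 2018, Theorem 4.4.5]. A $K\times M$ matrix with independent centered entries bounded by 2 has norm at most $C(\sqrt K+\sqrt M+x)$ with probability at least $1-2e^{-x^2}$.

**(F5) Symmetric strong data processing** [Liu et al., 2017; Hadar et al., 2019, Section 3.2]. Let $(X_j,Y_j)$ be independent pairs of uniform signs with correlation $t$. Let $\mathcal T$ be the transcript of an interactive protocol, possibly with private randomness, between parties holding $X$ and $Y$. Then
$$
I(X;Y)-I(X;Y\mid\mathcal T)\le t^2\,I(\mathcal T;X,Y).
$$

**(F6) Disjointness** [Razborov, 1992]. Two parties with shared randomness need $\Omega(m)$ bits to decide, with probability $2/3$, whether their subsets of $\{1,\dots,m\}$ intersect.

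## B Proof of Lemma 1: Accuracy of a batch

We compare Algorithm 1 with the exact chain of (F2) for $\mu=\pi^{\otimes n}$, started from $\nu^{\otimes n}$. Both assumptions allow $\lambda=1/2$. All constants below are independent of $C_0$.

**The exact chain.** Under Assumption 1, (F1) gives
$$
\mathrm{KL}(\nu\|\pi)\le\nu(\|\nabla r\|^2)\le H. \tag{3}
$$

Under Assumption 2, normalize $r(0)=0$. Then
$$
|r(\theta)|\le\tfrac12\sqrt d\,\|\theta\|+\tfrac14\|\theta\|^2\le\tfrac d2+\tfrac38\|\theta\|^2 .
$$
Gaussian integration and the inequality $1/\nu(e^{-r})\le\nu(e^r)$ give
$$
\int\Big(\frac{d\nu}{d\pi}\Big)^2d\pi=\nu(e^r)\,\nu(e^{-r})\le e^{3d},\qquad \pi\big(e^{\|\theta\|^2/16}\big)\le e^{Cd}. \tag{4}
$$

In both cases the initial KL divergence of the batch is at most $e^{CL}$. By (F2) and Pinsker's inequality, the exact chain ends within $e^{CL-\Lambda}$ of $\pi^{\otimes n}$.

Under Assumption 2 we also need a tail bound on $Y$. In stationarity, (4) gives $\mathbb Ee^{\|Y\|^2/32}\le e^{Cnd}$. By (4) and data processing, at every step the density of $Y$ relative to its stationary law has second moment at most $e^{3nd}$. The Cauchy–Schwarz and Markov inequalities then give, for a large constant $C_1$,
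$$
\mathbb P(\|Y\|^2>C_1nd\Lambda)\le e^{-\Lambda}. \tag{5}
$$
Call $Y$ *good* if $\|Y\|^2\le C_1nd\Lambda$. Under Assumption 1, call every $Y$ good.

**The log-ratios are small.** Fix a good $Y$, and let $\Theta',\Theta^\circ$ be independent draws from $P_Y$. We claim that
$$
\mathbb Ee^{\Lambda|D|}\le4,\qquad\text{and, under Assumption 1,}\qquad\mathbb Ee^{\Lambda|D_s|}\le4\ \text{ for all }s. \tag{6}
$$
The variables are symmetric, so it suffices to bound the one-sided exponential moments by 2.

Under Assumption 1, $P_Y$ is $\eta^{-1}$-strongly log-concave. Both $D$ and $D_s$ are centered $\sqrt{2nH}$-Lipschitz functions of $(\Theta',\Theta^\circ)$. By (F1), their one-sided moments are at most $e^{\Lambda^2\eta nH}\le2$.

Under Assumption 2, $\Theta'=Y/(1+\eta)+\sqrt{\eta/(1+\eta)}\,\xi$ with $\xi$ standard normal. Hence
$$
\|\nabla R(\Theta')\|^2\le2\delta^2(nd+\|\Theta'\|^2)\le C\delta^2(nd\Lambda+\|\xi\|^2).
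$$
Since $\eta\delta^2nd\le c_0\Lambda^{-3}$, (F3) gives
$$
\mathbb Ee^{\Lambda D}\le\mathbb E\exp\Big(Cc_0\big(1+\|\xi\|^2/(nd)\big)\Big)\le2
$$
for small $c_0$. This proves (6).

**One step.** First remove the caps on the numbers of proposals and of polled clients. Given $Y$ and $\Theta^\circ$, the accepted proposal has law proportional to $e^{-\bar D}P_Y$. The exact step draws from the law proportional to $e^{-D}P_Y$, whatever the anchor. Since $|\bar D|\le1$, the total variation distance between the two is at most
$$
e\int|e^{-\bar D}-e^{-D}|\,dP_Y .
$$

Let $E$ be the event $\{\max_s|D_s|>1\}$ for the polled test, and $\{|D|>1\}$ for the summed test. Outside $E$ we have $|D|\le1$ and $|\bar D-D|\le e^{-\Lambda}$. By (6), $\mathbb P(E)\le4Se^{-\Lambda}$ and $\mathbb Ee^{2|D|}\le4$. Averaging over the anchor and applying Cauchy–Schwarz bounds the error of the step by $C\sqrt S\,e^{-\Lambda/2}$.

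Each proposal is accepted with probability at least $e^{-2}$, so all $8\Lambda$ fail with probability at most $e^{-\Lambda}$. A Poisson variable with mean 2 exceeds $\Lambda$ with probability at most $Ce^{-\Lambda}$. Restoring the caps therefore adds at most $C\Lambda e^{-\Lambda}$.

**All steps.** Couple the two chains until they first differ, and apply (5) to the exact chain. Since $T\le C\Lambda^4(1+Q)$ and $S(1+Q)\le e^L$, the total error is at most $\Lambda^Ce^{CL-\Lambda/2}$. This is at most $e^{-\Lambda/4}$ for large $C_0$. ∎

## C Proof of Theorems 1 and 2: Upper bounds

Run $N\le B$ independent batches in parallel. This takes $O(T\Lambda)\le(1+Q)L^C$ rounds.

**Cost of a batch.** A query names a batch, a step and a proposal. The query and its reply take $O(\Lambda)$ bits. The complete list of accepted indices takes $O(T\Lambda)$ bits, and each client receives each index at most once.

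The polled test makes at most $8T\Lambda^2$ queries per batch, and we allow one more at the end. At most $\min\{S,8T\Lambda^2+1\}$ distinct clients are therefore involved. The summed test involves all $S$ clients. The cost per batch is thus at most
$$
L^C(1+H)\min\{S,1+H\}\quad\text{or}\quad L^CS(1+Q), \tag{7}
$$
respectively.

Choose $N$ as large as a budget of $B/2$ allows. The hypotheses on $B$ ensure $N\ge1$. The other half of the budget covers one further number from each client.

We first compute the variances for exact independent draws from $\pi$ and unrounded numbers.

**Assumption 1 with $H\ge1$.** Here $n=1$. The server averages $\phi$ over the $N$ draws and projects the result onto $[\nu(\phi)-\sqrt H,\nu(\phi)+\sqrt H]$. By (1), this interval contains $\pi(\phi)$. By (F1) and (7), the MSE is at most
$$
2/N\le L^CH\min\{H,S\}/B .
$$

**Assumption 1 with $H<1$.** Put $h_s=f_s^{-1}F\cdot\nabla r_s$, so that $|h_s|\le\sqrt H$. Every client sends $\nu(h_s)$ once. For each batch, one client $s$, drawn independently from $(f_s)$, sends
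$$
X=\frac1n\sum_{j=1}^nh_s(\theta_j)-\nu(h_s).
$$
The server outputs $\nu(\phi)-\sum_sf_s\nu(h_s)-\bar X$, where $\bar X$ is the average over batches. This is unbiased by (1).

By (3) and Pinsker's inequality, $|\pi(h_s)-\nu(h_s)|\le2\sqrt H\sqrt{H/2}$. Therefore
$$
\mathbb EX^2\le H/n+2H^2\le3H^2 .
$$
The MSE is at most $3H^2/N\le L^CH^2/B$.

**Assumption 2.** Each client sends the average of $-e\cdot\nabla r_s$ over all $nN$ draws, and the server adds the results. The sum is unbiased by (1). The function $e\cdot\nabla r$ is $\delta$-Lipschitz, so the variance is at most $2\delta^2/(nN)$. Using $(1+Q)/n\le2Q$ and (7), this is at most
$$
L^C\delta^2SQ/B=L^C\delta^4Sd/B .
$$

To bound the lengths of these last messages, the clients send their numbers modulo $8d$, and the server decodes the sum in $[-4d,4d)$. The identity $\pi(\theta\cdot(\theta+\nabla r))=d$ and Assumption 2 give $\pi(\|\theta\|^2)\le4d$, so $|\pi(\phi)|\le2d$. If decoding changes the sum, its error was at least $2d$ and becomes at most $6d$. Decoding therefore at most triples the error.

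For a general 1-Lipschitz $\phi$, run the protocol with $\delta=1/2$, average $\phi$ and project onto $[\phi(0)-2d,\phi(0)+2d]$. The MSE is at most $2/N\le L^CSd/B$.

**Approximation errors.** Round the transmitted numbers to accuracy $e^{-\Lambda}/S$, which takes $O(\Lambda)$ bits each. Every estimator above is always within $e^{CL}$ of $\pi(\phi)$. By Lemma 1, the actual batches can be coupled with exact ones except with probability $Ne^{-\Lambda/4}$. Together, rounding and inexact sampling add at most $e^{CL-\Lambda/4}$ to the MSE. All the claimed rates are at least $e^{-CL}$, so this term is absorbed when $C_0$ is large. ∎

## D Proof of Lemma 2: Detecting a correlation

By convexity of the KL divergence, we may fix the shared randomness and take the protocol to be deterministic. It suffices to bound the divergence between the joint laws of $b$ and the full transcript $\mathcal T$.

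For $i\ge1$, let $\mathcal T_i$ be the ordered list of exchanges with group $i$, each labeled with the client's name. Let $A_i$ be the set of tables $a^i$ that would give the recorded replies to the recorded queries. This set depends only on $\mathcal T_i$.

Given $b$, a feasible transcript occurs exactly when $a^i\in A_i$ for all $i$. The tables are conditionally independent, so its probability is $\prod_i\mathbb P_t(A_i|b)$. Let $\mathsf u$ be the uniform measure on tables. Then $\mathbb P_0(A_i|b)=\mathsf u(A_i)$, and
$$
\mathrm{KL}\big(\mathbb P_t^{b,\mathcal T}\,\big\|\,\mathbb P_0^{b,\mathcal T}\big)=\sum_{i=1}^M\mathbb E_t\Big[\log\frac1{\mathsf u(A_i)}-\log\frac1{\mathbb P_t(A_i|b)}\Big]. \tag{8}
$$

Work under $\mathbb P_t$. The list $\mathcal T_i$ is the transcript of a two-party protocol. One party holds $a^i$. The other holds $b$, generates the remaining tables privately, and simulates the server and the other groups.

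Given $(b,\mathcal T_i)$, the law of $a^i$ is $\mathbb P_t(\cdot|b)$ conditioned on $A_i$. Given only $\mathcal T_i$, it is supported on $A_i$, while its unconditional law is $\mathsf u$. Hence
$$
I(a^i;\mathcal T_i|b)=\mathbb E_t\log\frac1{\mathbb P_t(A_i|b)},\qquad I(a^i;\mathcal T_i)\ge\mathbb E_t\log\frac1{\mathsf u(A_i)} .
$$
By the chain rule and (F5), the $i$th term of (8) is at most
$$
I(a^i;\mathcal T_i)-I(a^i;\mathcal T_i|b)=I(a^i;b)-I(a^i;b|\mathcal T_i)\le t^2\operatorname{Ent}(\mathcal T_i),
$$
where $\operatorname{Ent}$ is Shannon entropy.

If group $i$ exchanges $B_i$ bits, then $\mathcal T_i$ has a prefix-free encoding of length at most $C(1+B_i)\log(2S)$. Since $\sum_iB_i\le B$ and $M\le S\le B$, the entropies sum to at most $CB\log(2S)$. ∎

## E Proof of Theorems 1 and 2: Lower bounds

We treat both theorems together, calling them Case 1 and Case 2. Throughout, $\nu=\mathcal N(0,I_d)$ and $\phi$ is the first coordinate.

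### E.1 Construction

Let $\ell=\lceil C_2L\rceil$, $m=2^\ell$ and $t=c_1/\sqrt{BL}$. We choose $c_1$ and $c_2$ small, and then $C_2$ large. The remaining parameters are as follows.

| | $K$ | $M$ | $\alpha$ |
|---|---|---|---|
| Case 1 | $\lceil H\rceil$ | $\min\{K,\lfloor S/2\rfloor\}$ | $c_2\ell^{-4}\min\{1,\sqrt H\}$ |
| Case 2 | $\lfloor(d-1)/\ell\rfloor$ | $S-1$ | $c_2\ell^{-4}\delta$ |

Put $\Delta=\alpha^2t\sqrt{KM}$. Since $\alpha^2K\le Q$ and $B\ge S(1+Q)$, we have
$$
\alpha\le\tfrac18,\qquad t\sqrt M\le1,\qquad\alpha t\sqrt{KM}\le1,\qquad m\ge C_3K/\Delta^2\ge K. \tag{9}
$$
Here $C_3$ can be made as large as we wish by increasing $C_2$, because $K/\Delta^2\le\alpha^{-4}t^{-2}\le\ell^{16}e^{CL}$.

The hypotheses on $d$ give $K\ge1$ and $d\ge1+K\ell$. Write $\theta=(y,z_1,\dots,z_K)$ with $y\in\mathbb R$ and $z_k\in\mathbb R^\ell$. Any further coordinates stay independent and standard normal.

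**Tables as smooth functions.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals 1 outside $[-\frac12,\frac12]$. For $v\in\mathbb R^\ell$, put $w(v)=\prod_{j=1}^\ell\chi(\ell v_j)$. Then
$$
\|\nabla w\|\le C\ell^{3/2},\qquad\|\nabla^2w\|\le C\ell^3, \tag{10}
$$
and $w(v)=1$ with probability at least $1/2$ for standard normal $v$.

Our tables have $K$ rows and $m$ columns, with columns indexed by the orthants of $\mathbb R^\ell$. For a table $a$, define $a_k(v)=a_{k,\operatorname{sign}v}\,w(v)$. This function is smooth, because $w$ vanishes near the coordinate hyperplanes, and it satisfies (10).

**Residuals.** Let $u_i(z)=K^{-1/2}\sum_ka^i_k(z_k)$, and define
$$
\rho_0=-\sum_{k=1}^K\log\big(1+\alpha b_k(z_k)\big),\qquad
\rho_i=\frac\alpha{\sqrt M}\Big[\psi(y)-\gamma(y)\,\tau(u_i(z))\Big]\quad(1\le i\le M).
$$
The total residual is $r=\sum_{i=0}^M\rho_i$. The functions $\tau$, $\gamma$ and $\psi$ depend on the case.

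- *Case 1.* Take $\tau=\tanh$. Let $\gamma$ be smooth and odd, with $0\le\gamma'\le1$, equal to $y$ on $[-1,1]$ and constant on $[2,\infty)$. Let $\psi''=|\gamma''|$ and $\psi(0)=\psi'(0)=0$. Then $\psi$ is even, nonnegative and $C$-Lipschitz, and it vanishes on $[-1,1]$.
- *Case 2.* Take $\tau(u)=u$, $\gamma(y)=\sqrt K\tanh(y/\sqrt K)$ and $\psi=0$.

The members of group $i$ share $\rho_i$ equally. In Case 1, group 0 has at least $S/2$ clients and every other group has at least $S/(6M)$. In Case 2, each group is a single client.

It is convenient to write
$$
\sigma(z)=\frac\alpha{\sqrt M}\sum_{i=1}^M\tau(u_i(z)),\qquad\text{so that}\qquad\sum_{i\ge1}\rho_i=\alpha\sqrt M\,\psi(y)-\gamma(y)\sigma(z).
$$

### E.2 The instances are admissible

**Lemma 3.** *Under each of $\mathbb P_0$ and $\mathbb P_t$, with probability at least $0.99$, the instance satisfies Assumption 1 with $G_s=\sqrt H/S$ in Case 1, and Assumption 2 in Case 2.*

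*Proof.* For all tables, (10) gives
$$
\|\nabla\rho_0\|\le C\alpha\ell^{3/2}\sqrt K,\qquad\|\nabla^2\rho_0\|\le C\alpha\ell^3,\qquad\|\nabla u_i\|\le C\ell^{3/2},\qquad\|\nabla^2u_i\|\le C\ell^3/\sqrt K.
$$
The Hessian bounds use the fact that these Hessians are block diagonal.

*Case 1.* For $i\ge1$ we have $\|\nabla\rho_i\|\le C\alpha\ell^{3/2}/\sqrt M$. Since $M\le K$, every client has
$$
\|\nabla r_s\|\le C\alpha\ell^{3/2}\sqrt K/S\le\sqrt H/S .
$$

It remains to check convexity. For a choice of columns $\mathbf j=(j_1,\dots,j_K)$, let $A_{\mathbf j}$ be the $K\times M$ matrix with entries $a^i_{k,j_k}$. Given $b$, its mean has norm at most $t\sqrt{KM}\le\sqrt K$. By (F4) and a union bound over the $2^{\ell K}$ choices, with probability at least $0.99$ we have $\|A_{\mathbf j}\|\le C\sqrt{K\ell}$ for all $\mathbf j$.

The matrix with columns $\nabla u_1,\dots,\nabla u_M$ equals $K^{-1/2}\operatorname{diag}(\nabla w(z_k))A_{\mathbf j}$, where $j_k=\operatorname{sign}z_k$. On the event above, its norm is at most $C\ell^2$ for every $z$. The blocks of the Hessian of $\sum_{i\ge1}\rho_i$ then satisfy the following bounds.

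- The $yy$ entry is $\alpha M^{-1/2}\sum_i(|\gamma''|-\gamma''\tau(u_i))\ge0$.
- The $yz$ block is $-\alpha M^{-1/2}\gamma'\sum_i\tau'(u_i)\nabla u_i$, of norm at most $C\alpha\ell^2$.
- The $zz$ block is $-\alpha M^{-1/2}\gamma\sum_i\big[\tau''(u_i)\nabla u_i\nabla u_i^\top+\tau'(u_i)\nabla^2u_i\big]$, of norm at most $C\alpha(\ell^4+\ell^3\sqrt{M/K})$.

Thus $\nabla^2r\succeq-Cc_2I_d\succeq-\frac12I_d$ everywhere.

*Case 2.* Put $\bar a=M^{-1/2}\sum_ia^i$, so that $\sigma=\alpha K^{-1/2}\sum_k\bar a_k(z_k)$. Given $b$, the entries of $\bar a$ have means of size at most $t\sqrt M\le1$. By Hoeffding's inequality, with probability at least $0.99$ all $Km\le m^2$ entries have size at most $C\sqrt\ell$. On this event,
$$
|\sigma|\le C\alpha\sqrt{\ell K},\qquad\|\nabla\sigma\|\le C\alpha\ell^2,\qquad\|\nabla^2\sigma\|\le C\alpha\ell^{7/2}/\sqrt K .
$$
Also $|\gamma|\le\sqrt K$, $|\gamma'|\le1$ and $|\gamma''|\le1/\sqrt K$. Hence $\|\nabla^2r\|\le C\alpha\ell^{7/2}\le\delta$. Finally, $\nabla r(0)=0$ because $w$ vanishes near the origin. ∎

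### E.3 The correlation moves the posterior mean

**Lemma 4.** *There is a universal $c_3>0$ such that*
$$
\mathbb P_0\big(|\pi(y)|\le c_3\Delta\big)\ge0.99,\qquad\mathbb P_t\big(\pi(y)\ge3c_3\Delta\big)\ge0.99 .
$$

*Proof.* Let $\mathbb E_y$ and $\mathbb E_z$ denote standard normal expectations. For $j=0,1$, define
$$
\Gamma_j(x)=\mathbb E_y\big[y^je^{\gamma(y)x-\alpha\sqrt M\psi(y)}\big],\qquad W(z)=\prod_k\big(1+\alpha b_k(z_k)\big),\qquad Z_j=\mathbb E_z\big[W(z)\Gamma_j(\sigma(z))\big].
$$
Then $\pi(y)=Z_1/Z_0$.

In both cases $\gamma$ is odd, $y\gamma(y)\ge0$ and $|\gamma(y)|\le|y|$. On $[0,1]$ we also have $\gamma(y)\ge\tanh y$ and $\psi(y)=0$. Symmetrizing in $y$, and using $|xy|\le x^2+y^2/4$ for the last bound, we obtain for a universal $c_4>0$
$$
\Gamma_1\text{ is odd},\qquad\Gamma_1'\ge c_4,\qquad\Gamma_0\ge c_4,\qquad|\Gamma_j(x)|\le Ce^{x^2}. \tag{11}
$$

**Step 1: moments.** Fix $z$ and condition on $b$, under either law. Then $\sigma(z)$ is a function of $KM$ independent signs, and changing one sign changes it by at most $2\alpha/\sqrt{KM}$. For unbiased signs its mean is zero. Coupling with unbiased signs therefore gives
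$$
|\mathbb E[\sigma(z)|b]|\le\alpha t\sqrt{KM}\le1 .
$$
By the bounded differences inequality, $\sigma(z)$ is conditionally sub-Gaussian with variance proxy $\alpha^2\le1/64$. With (11), this yields
$$
\mathbb E\big[\Gamma_j(\sigma(z))^2\,\big|\,b\big]\le C. \tag{12}
$$
Since $\mathbb EW(z)=1$, we get $c_4\le\mathbb EZ_0\le C$ under both laws.

**Step 2: the numerator.** Under $\mathbb P_0$, negating all the $a^i$ shows that $\mathbb E_0Z_1=0$.

Under $\mathbb P_t$, fix $z$ and write $w_k=w(z_k)$. Only the entries in column $\operatorname{sign}z_k$ of each row $k$ matter. Denote them by $\mathsf b_k$ and $\mathsf a^i_k$. Let $\tilde{\mathbb E}$ be expectation under $\mathbb P_t$ reweighted by $W(z)$. Under this law the $\mathsf b_k$ are independent with means $\alpha w_k\ge0$, and the conditional law of $\mathsf a$ given $\mathsf b$ is unchanged.

Couple $\mathsf b$ with uniform signs $\mathsf b'\le\mathsf b$. We can then couple the corresponding arrays so that $\mathsf a'\le\mathsf a$ entrywise. The law of $\mathsf a'$ is invariant under negation. By (11), $\Gamma_1(\sigma)-c_4\sigma$ is an odd, entrywise nondecreasing function of the array. Its mean under $\tilde{\mathbb E}$ is therefore nonnegative, and
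$$
\tilde{\mathbb E}\,\Gamma_1(\sigma)\ge c_4\,\tilde{\mathbb E}\sigma=c_4\,\alpha\sqrt M\;\tilde{\mathbb E}\,\tau(u_1). \tag{13}
$$

Under $\tilde{\mathbb E}$, the signs $\mathsf a^1_k$ are independent with means $t\alpha w_k$. Let $g(\lambda)$ be the mean of $\tau(u_1)$ when these means are replaced by $\lambda w_k$, for $0\le\lambda\le t\alpha$. Then $g(0)=0$ and
$$
g'(\lambda)=\sum_k\frac{w_k}2\,\mathbb E\Big[\tau\Big(v_k+\frac{w_k}{\sqrt K}\Big)-\tau\Big(v_k-\frac{w_k}{\sqrt K}\Big)\Big],
$$
where $v_k$ is $u_1$ without its $k$th term.

By (9), $v_k$ has mean of size at most 1 and variance at most 1. So $|v_k|\le3$ with probability at least $3/4$. Since $\tau$ is increasing and $\tau'\ge c$ on $[-4,4]$, we get $g'(\lambda)\ge cK^{-1/2}\sum_kw_k^2$. Integrate over $\lambda$, substitute in (13), and average over $z$ using $\mathbb E_zw_k^2\ge1/2$. The result is
$$
\mathbb E_tZ_1\ge c\,\alpha^2t\sqrt{KM}=c\Delta .
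$$

**Step 3: concentration.** For two points $z,z'$, let $\omega$ be the number of blocks in which they lie in the same orthant.

If $\omega=0$, the integrands of $Z_j$ at $z$ and $z'$ depend on disjoint table positions, so they are independent. In general $\mathbb E[W(z)W(z')]\le2^\omega$, so by (12) their covariance is at most $C2^\omega$ in absolute value.

For independent standard normal $z,z'$, the count $\omega$ is binomial with parameters $K$ and $1/m$. Under both laws, therefore,
$$
\operatorname{Var}Z_j\le C\,\mathbb E[2^\omega-1]=C\big[(1+1/m)^K-1\big]\le CK/m\le C\Delta^2/C_3 .
$$
Take $C_3$ large. Since $\Delta\le1$, Chebyshev's inequality and Steps 1 and 2 give the claim. ∎

### E.4 Completing the proofs

Take any $B$-bit protocol. On inadmissible inputs, extend it arbitrarily within the same budget. For small $c_1$, Lemma 2 and Pinsker's inequality show that the laws of $\hat\phi$ under $\mathbb P_0$ and $\mathbb P_t$ are within $0.1$ in total variation. Hence
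$$
\mathbb P_0(\hat\phi>2c_3\Delta)\ge0.45\qquad\text{or}\qquad\mathbb P_t(\hat\phi\le2c_3\Delta)\ge0.45 .
$$

By Lemmas 3 and 4, under one of the two laws, with probability at least $0.4$ the instance is admissible and $|\hat\phi-\pi(\phi)|\ge c_3\Delta$. So some admissible instance has MSE at least
$$
c\Delta^2=c\,\alpha^4t^2KM\ge\frac{c\,\alpha^4KM}{BL}. \tag{14}
$$

In Case 1,
$$
\alpha^4KM\ge L^{-C}\min\{1,H\}^2\,\lceil H\rceil\min\{\lceil H\rceil,\lfloor S/2\rfloor\}\ge L^{-C}H\min\{H,S\}.
$$
In Case 2, $\alpha^4KM\ge L^{-C}\delta^4Sd$. This proves both lower bounds. ∎

**Proof of Corollary 1.** Use Case 2 with $M=1$ and two groups of at least $S/3$ clients each. The conditions (9) and Lemmas 3 and 4 remain valid. The proof of Lemma 3 bounds each of $\|\nabla^2\rho_0\|$ and $\|\nabla^2\rho_1\|$ by $Cc_2\delta\le\delta/3$, so $\|\nabla^2r_s\|\le\delta/S$.

Take a flat prior, $q_s(\theta)=e^{-\|\theta\|^2/(2S)}$ and $p(\mathbf x_s|\theta)\propto q_se^{-r_s}$. The required Hessian bounds hold, and (14) gives $L^{-C}\delta^4d/B$. ∎

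## F Proof of Proposition 1: Posteriors that are not log-concave

Let $g=\sqrt H/2$ and $m=\lfloor e^{g^2/8}\rfloor$. Since $d\ge CH$, a random choice gives unit vectors $e_1,\dots,e_m\in\mathbb R^{d-1}$ with pairwise inner products at most $1/3$. Put $v_j=g(\frac12,\frac{\sqrt3}2e_j)$. Then $\|v_j\|=g$, and $v_j\cdot v_k\le g^2/2$ for $j\ne k$.

Let $\nu$ be standard normal and $\phi$ the first coordinate. Given sets $A_1,A_2\subseteq\{1,\dots,m\}$, define
$$
e^{-r_s(\theta)}=1+e^{-g^2}\sum_{j\in A_s}e^{v_j\cdot\theta},\qquad s=1,2 .
$$
Then $\|\nabla r_s\|\le g$, so the two gradient bounds sum to $\sqrt H$.

Expanding the product shows that $\pi$ is a mixture of Gaussians with identity covariance. Its unnormalized weights are:

- 1 at the origin;
- 1 at $2v_j$, for each $j\in A_1\cap A_2$;
- at most $e^{-g^2/2}$ for each of at most $3m^2$ other components.

The last group has total weight at most $0.1$ when $H\ge C$. All centers have first coordinate in $[0,g]$, and the centers $2v_j$ have first coordinate $g$. So $\pi(\phi)\le0.1g$ if the sets are disjoint, and $\pi(\phi)\ge g/2.1$ otherwise.

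By Markov's inequality, a protocol with MSE below $cH$ would decide disjointness with probability $2/3$. By (F6) it needs $\Omega(m)$ bits, which exceeds $e^{cH}$ for small $c$ and $H\ge C$. ∎
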